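\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\mc{\mathcal}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two-qudit Gates Can Tolerate Heralded or Gate-correlated\\ Noise of Zero $n$-letter Coherent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When its input arrives unencoded, a circuit with gates of size $g$ is limited by the coherent information of $g$ copies of the noise. Does the gate size impose the same limit on a computation that is already running? We show that it need not. For every $n$ and $r$, we construct qudit noise whose coherent information on up to $n$ qudits is exactly zero, but which two-qudit gates with noiseless classical control can tolerate. They run every polynomial-size circuit with classical input and output at constant space overhead. They also store $r$ ideally encoded qubits per physical qudit for polynomial time. The noise can be taken to be i.i.d.\ with erasures reported to the controller, or unreported and correlated only between the two outputs of a gate. For these two classes, no fixed number of letters of coherent information gives a threshold criterion valid in all dimensions. Our qudit dimension is very large and depends on $n$ and $r$. The case of unreported i.i.d.\ noise remains open.
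\end{abstract}

\section{Introduction}
\label{sec:intro}

Threshold theorems \cite{Shor,AB,Kitaev} guarantee that weak noise in a quantum circuit can be overcome at poly-logarithmic cost. The cost in space was later reduced to a constant factor \cite{Gottesman,FGL}. Converse results ask how strong the noise may be, and how small this factor can become.

For i.i.d.\ noise $\mc N$, Fawzi, M\"uller-Hermes and Shayeghi \cite{FMS} proved that the space overhead is at least $1/Q(\mc N)$. Here $Q(\mc N)=\sup_j I_c(\mc N^{\otimes j})/j$ is the quantum capacity and $I_c$ is the coherent information. Uthirakalyani, Nayak and Chatterjee \cite{UNC} proved the asymptotic bound $g/I_c(\mc N^{\otimes g})$ for gates of size $g$, and obtained a threshold condition from $I_c(\mc N^{\otimes g})=0$. The gap between the two bounds is due to the superadditivity of $I_c$. The second bound thus suggests a principle: gates of size $g$ can exploit only the superadditivity that is visible on $g$ copies of the noise.

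The proof in \cite{UNC} concerns the first layer, where an unknown input has not yet been encoded. But the principle is plausible in later layers too. Small gates should need many layers to decode a long block, and noise strong enough to make $I_c(\mc N^{\otimes g})$ vanish acts after each of them. We therefore ask: can a running computation with small gates exploit superadditivity on blocks much longer than the gate size?

In this paper we show that it can, for suitable noise of two kinds to which the first-layer argument applies. Gates of size two suffice, whatever the block length.

\subsection{Related Work}

Razborov \cite{Razborov} and Kempe et al.\ \cite{KRUW} bounded the depolarizing threshold in terms of the gate size, in models without noiseless classical memory. The bound of \cite{FMS} allows such memory and an ideal encoder, but does not involve the gate size. The bound of \cite{UNC} involves it, and is stated also for qudits and for noise correlated among the outputs of a gate. Later converses count the components of the correcting circuit \cite{NCV} or the total spacetime cost \cite{BHT}.

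Superadditivity was found for the depolarizing channel \cite{DSS}, and Smith and Yard \cite{SY} showed that two channels of zero capacity can together have positive capacity. Cubitt et al.\ \cite{Cubitt} gave, for every $n$, a channel with $I_c(\mc N^{\otimes n})=0<Q(\mc N)$. A recent preprint \cite[Prop.~17]{LowNoise} obtains this with qubit depolarizing channels. These are the closest results to ours. They concern one round of noise, with a noiseless encoder and decoder that act jointly on more than $n$ systems. We know of no earlier fault-tolerant scheme for noise with $I_c(\mc N^{\otimes g})=0$.

Our construction uses several known ideas. Errors are corrected by teleportation, as in \cite{Knill}. Joint measurements are made without communication by the method of Vaidman \cite{Vaidman} and of Beigi and K\"onig \cite{BK}. A lossy channel of zero capacity still distributes entanglement once the losses are known \cite{BDS}. The use of a total erasure to cancel a small gain in coherent information is taken from \cite{Cubitt}.

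\subsection{Our Contribution}

Our main result turns one-way entanglement distillation over any channel $\mc M$ into fault tolerance with two-qudit gates. Given $n$, we attach a lossy side channel to $\mc M$. The resulting noise has no more coherent information than $\mc M$ on up to $n$ qudits. Yet a memory under this noise works at a rate as close as desired to the distillation rate of $\mc M$, which is $Q(\mc M)$ for Pauli channels. If this rate is positive, computation has constant space overhead. The side channel needs one of two features: its erasures are reported to the controller, or they coincide on the two outputs of each gate.

The side channel lets neighbouring gates share a large amount of entanglement. With it, a row of two-qudit gates decodes two long blocks, applies a logical gate and encodes again, all in one layer. The main technical step is to show that such a side channel can be added without increasing the $n$-letter coherent information at all. A continuity bound cannot give this, since its error term is not zero. We prove a bound whose error is proportional to the entropy of the input and does not depend on the size of the side channel.

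\subsection{Organization}

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:result} states the results and their consequences for overhead and threshold bounds. Sec.~\ref{sec:proof} derives the main result from a simulation theorem, which is proved in Appendices~\ref{app:sim}--\ref{app:meas}. Sec.~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:zero} constructs the channel used for the threshold result.

\section{Quantum Computation Model}
\label{sec:model}

A circuit acts in layers on at most $N$ qudits of dimension $q$. A layer consists of gates on disjoint sets of qudits. A gate of size $g$ is any quantum instrument with at most $g$ input qudits, at most $g$ output qudits and a classical outcome. Fresh ancillas are allowed. A noiseless randomized classical controller chooses the gates and wiring of each layer from the earlier outcomes. Gates of the same layer do not communicate.

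Noise acts on every qudit after every layer. All gates in our circuits have size two and exactly two outputs. We consider two types of noise.
\begin{description}
\item[(H) Heralded i.i.d.\ noise.] A channel $\mc N$ acts independently on each qudit. Its outputs are block diagonal for a fixed decomposition of $\mathbb C^q$. The label of the block, which for us is an erasure pattern, is reported to the controller before the next layer. The label is part of the output, so it is counted in $I_c$.
\item[(G) Gate-correlated noise.] A channel $\mc N^{(2)}$ acts on the two outputs of each gate, independently across gates and layers. Nothing is reported to the controller. This is the correlated noise model of \cite{UNC}.
\end{description}
We write $\mc N^{[j]}$ for the noise on $j$ qudits. It is $\mc N^{\otimes j}$ for type (H). For type (G), $j$ is understood to be even and $\mc N^{[j]}=(\mc N^{(2)})^{\otimes j/2}$.

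All systems are finite dimensional and logarithms are to base two. Let $I(R\rangle B)=H(B)-H(RB)$. For a channel $\mc A$ from $A$ to $B$ with environment $E$, and an input $\rho$ purified by $R$, put
\[
I_c(\rho,\mc A)=I(R\rangle B)=H(B)-H(E),\qquad I_c(\mc A)=\max_\rho I_c(\rho,\mc A)\ge 0 .
\]
The quantity $I(R\rangle B)$ lies in $[-H(R),H(R)]$, cannot increase under channels on $B$, and is averaged over classical flags held by $B$. It is also convex in the state. Hence $I(R\rangle B)\le I_c(\mc A)$ holds for mixed states of $RA$ as well.

Let $D_\to(\mc M)$ be the supremum, over pure states $\phi_{\bar AA}$, of the one-way distillable entanglement of $\omega_{\bar AB}=(\id\otimes\mc M)(\phi)$. Thus, if $0<r<D_\to(\mc M)$, there is a $\phi$ with the following property. For every $\xi>0$ and all large $m$, there are $K\ge rm$, an instrument $\{\mc S_u\}$ on $\bar A^m$ and channels $\mc D_u$ on $B^m$ such that
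\begin{equation}
\langle\Phi|\sum_u(\mc S_u\otimes\mc D_u)(\omega^{\otimes m})|\Phi\rangle\ge 1-\xi ,
\label{eq:distill}
\end{equation}
where $\Phi$ consists of $K$ EPR pairs. For a Pauli channel, $D_\to(\mc M)=Q(\mc M)$ \cite{BDSW}.

\subsection{Criteria for fault-tolerance}

Each criterion is required for every $\epsilon>0$, every polynomial $f$ and all sufficiently large $d$. The noise is fixed before $\epsilon$, $f$ and $d$.
\begin{description}
\item[C1 (computation with overhead $c$).] Take any circuit over a standard universal gate set, with $d$ qubits, at most $f(d)$ locations, and classical input and output. Its output is reproduced within total variation distance $\epsilon$ by a noisy circuit with $N\le cd$, polynomial depth and a polynomial-time controller. There is no ideal encoder or decoder.
\item[C2 (storage at rate $r$).] There are an ideal encoder into $N\le d/r$ qudits and a classical record, $f(d)$ noisy layers, and an ideal decoder. Together they return every state of $d$ qubits and a reference with fidelity at least $1-\epsilon$.
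\end{description}
C1 is the conclusion of the usual threshold theorems. C2 allows ideal encoding and decoding, as \cite{FMS} does, and is nontrivial even for a controller of unlimited power.

\section{Fault Tolerance beyond the $n$-letter Coherent Information}
\label{sec:result}

Our main result is the following.

\begin{proposition}
\label{prop:main}
Let $\mc M$ be a channel, $0<r<D_\to(\mc M)$ and $n\ge2$. For each of the types (H) and (G), there are a dimension $q$ and a noise of that type such that
\begin{enumerate}
\item[(i)] $I_c(\mc N^{[j]})\le I_c(\mc M^{\otimes j})$ for all $j\le n$;
\item[(ii)] gates of size two achieve C1 with a constant overhead;
\item[(iii)] gates of size two achieve C2 at rate $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Sec.~\ref{sec:proof}.
\end{proof}

The dimension $q$ and the constant in (ii) depend on $\mc M$, $r$ and $n$.

\subsection{Space overhead}

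Specializing to Pauli channels gives the following.

\begin{corollary}
\label{cor:overhead}
Let $g\ge 2$, and let $\mc M$ be a Pauli channel with $I_c(\mc M^{\otimes g})<g\,Q(\mc M)$. For every $c>1/Q(\mc M)$, there is a qudit noise of type (H) with $I_c(\mc N^{\otimes g})\le I_c(\mc M^{\otimes g})$ under which gates of size two achieve C2 with $N/d\le c$. For $c$ close to $1/Q(\mc M)$, this overhead is strictly below $g/I_c(\mc N^{\otimes g})$.
\end{corollary}

So any gap between the $g$-letter and the regularized coherent information of a Pauli channel can be realized, almost in full, by a memory with two-qudit gates.

\subsection{Noise threshold}

The channels of \cite[Prop.~17]{LowNoise} are Pauli channels. With Proposition~\ref{prop:main}, they give fault tolerance at zero $n$-letter coherent information. The next result does not rely on them, and it makes the storage rate arbitrarily large.

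\begin{proposition}
\label{prop:zero}
Let $n\ge 2$ and $r>0$. For each of the types (H) and (G), there are a dimension $q$ and a noise of that type with $I_c(\mc N^{[j]})=0$ for all $j\le n$, under which gates of size two achieve C1 with constant overhead and C2 at rate $r$.
\end{proposition}

The proof is in Appendix~\ref{app:zero}.

Consider heralded i.i.d.\ noise, any $g\ge2$, and any number of letters $n=n(g)$. By Proposition~\ref{prop:zero}, the condition $I_c(\mc N^{\otimes n})=0$ does not rule out C1. Nor does it imply any positive lower bound on $N/d$ in C2 that is uniform in $q$. In this sense the regularization in the bound $1/Q(\mc N)$ cannot be truncated, even when the gate size is fixed.

\subsection{Discussions}

These results do not contradict \cite{UNC}, where the input is unencoded in the first layer. Suppose that each input qudit is entangled with its own reference. After the first layer the state is a product over gates. Its coherent information is therefore at most the sum, over the gates, of the coherent information of the noise on their outputs. No later processing can increase it, with or without heralds. Under the noise of Proposition~\ref{prop:zero}, two-qudit gates thus retain no positive coherent information about such an input.

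In contrast, Theorem~\ref{thm:sim} below accepts an unencoded input in the \emph{second} layer. It then runs a circuit of $S$ locations with failure probability at most $pS$, where $p$ is chosen when the noise is constructed. One layer of preparation separates the two situations.

Our method does need (H) or (G). Suppose that the noise is i.i.d.\ and unreported, and that two gates could extract a nearly perfect EPR pair from their inputs without communicating. The noise and the operation at one gate could be regarded as part of the preparation of a reference system. Data processing at the other gate would then give $I_c(\mc N^{\otimes g})>0$.

Finally, overhead is counted in qudits. Most of each qudit is taken up by the side channel, so the overhead in physical qubits is a very large constant. The construction is meant to locate the limits of converse bounds and is not a model of an existing device.

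\section{Proof of Proposition~\ref{prop:main}}
\label{sec:proof}

We reduce the proposition to a simulation of weakly noisy circuits.

A \emph{register circuit} has an even number $W$ of registers, each of $K$ qubits, and $T$ steps. In each step the registers are paired. Each pair, called a location, undergoes an instrument with two output registers. Pairings and instruments may depend on earlier outcomes.

In a \emph{$p$-faulty run}, each location is faulty independently with probability at most $p$. A fault is of one of two kinds. Either the instrument is followed by a Pauli error, or it is replaced by one that discards its inputs and returns maximally mixed registers and a default outcome.

\begin{theorem}
\label{thm:sim}
Let $\mc M$ be a channel, $0<r<D_\to(\mc M)$, $n\ge2$ and $0<p<1$. For each of the types (H) and (G), there are integers $m$, $K\ge rm$ and $q$, and a noise of that type, with the following properties.
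\begin{enumerate}
\item[(a)] $I_c(\mc N^{[j]})\le I_c(\mc M^{\otimes j})$ for all $j\le n$.
\item[(b)] For every register circuit, a noisy circuit with gates of size two, $mW$ qudits and $T+1$ layers reproduces a $p$-faulty run exactly. The input registers enter unencoded in the second layer. The controller obtains the classical outcomes, and an ideal decoder recovers the output registers.
\end{enumerate}
If the instruments come from a fixed finite set, the controller does a constant amount of extra work per location.
\end{theorem}

Theorem~\ref{thm:sim} is proved in Appendix~\ref{app:sim}. We combine it with the scheme of Gottesman \cite{Gottesman}, as completed by Fawzi, Grospellier and Leverrier \cite[Thms.~1 and 2]{FGL}. Faults in a qubit circuit are \emph{local stochastic of strength $p_0$} if any $s$ given locations are all faulty with probability at most $p_0^s$. For every $\gamma>1$ there is $p_0>0$ such that, under such faults, the following hold for every $\epsilon>0$, every polynomial $f$ and all large $d$.
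\begin{itemize}
\item A circuit as in C1 can be run to accuracy $\epsilon$ on $\gamma d$ qubits, in polynomial depth and with efficient classical control.
\item The error correction cycles of the scheme have a fixed layout on at most $\gamma d$ qubits. Except with probability $\epsilon$, they keep $d$ ideally encoded qubits free of logical error for $f(d)$ steps.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Choose $\gamma>1$ and $r'$ with $\gamma r<r'<D_\to(\mc M)$. Apply Theorem~\ref{thm:sim} with rate $r'$ and $p=p_0^2$. Part (i) is part (a) of the theorem.

Call the $i$th qubits of all the registers \emph{lane $i$}. A register circuit can run any qubit circuit in one lane. A register location contains at most two locations of that qubit circuit. So in a $p$-faulty run, the faults in a lane are local stochastic of strength $\sqrt p=p_0$.

For (ii), run the fault-tolerant qubit circuit in lane $1$ and leave the other lanes idle. The input registers are fresh ancillas and the output is classical, so no ideal encoder or decoder is needed. We use $N\le m(\gamma d+1)$ qudits.

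For (iii), store $\lceil d/K\rceil$ qubits in each lane, with the same layout in all lanes and accuracy $\epsilon/K$. The ideal encoder prepares these codes and takes the place of the first two layers of gates. Both kinds of fault act as products over the lanes. By the union bound, with probability at least $1-\epsilon$ no lane has a logical error. Since $m$ and $K$ are constants, for large $d$
\[
N\le m\big(\gamma\lceil d/K\rceil+1\big)\le \frac{\gamma}{r'}\,d+O(1)\le\frac dr .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For heralded i.i.d.\ noise and for gate-correlated noise, the gate size does not in general limit the block length of the superadditivity that a running computation can use. Two-qudit gates can compute and store reliably under noise whose coherent information is zero on any prescribed number of qudits.

We have not settled the case of i.i.d.\ noise without heralds. There, the bound $g/I_c(\mc N^{\otimes g})$ may still hold for long storage of encoded inputs. It is also open whether our separation occurs for qubit noise, or in any dimension independent of $n$.

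\appendix

\section{Proof of Theorem~\ref{thm:sim}}
\label{app:sim}

We need two lemmas. A channel $\mc F$ from $A'$ to $B'$ is \emph{$k$-extendible} if some channel from $A'$ to $B'_1\cdots B'_k$ has all $k$ marginals equal to $\mc F$.

\begin{lemma}
\label{lem:side}
Let $\mc A=(1-\nu)\mc A_0+\nu\,\tr(\cdot)\,\one/b$, where $\mc A_0$ is a channel with output dimension $b$ and $0<\nu<1$. Let $\eta>0$. For all sufficiently large $k$, every $k$-extendible channel $\mc F$, of any dimensions, and every joint input $\rho$ satisfy
\[
I_c(\rho,\mc A\otimes\mc F)\le I_c(\mc A)+\eta H(\rho).
\]
\end{lemma}

\begin{lemma}
\label{lem:meas}
For all integers $m,a\ge2$ and all $\zeta>0$, there are a bipartite state $\chi$ and a number $\zeta'\le\zeta$ with the following property. Let parties $1,\dots,m$ each hold a system of dimension at most $a$, and let parties $i$ and $i+1$ share a copy of $\chi$ for each $i<m$. For every joint POVM $\{M_o\}$ on the $m$ systems, there are local measurements, made without communication, and a function of their outcomes that together realize the POVM with elements $(1-\zeta')M_o$ and a failure element $\zeta'\one$.
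\end{lemma}

Lemma~\ref{lem:side} is proved in Appendix~\ref{app:side}. Lemma~\ref{lem:meas} is a version for a line of the known protocols \cite{Vaidman,BK}. We include its proof in Appendix~\ref{app:meas}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We refer to a physical qudit between two layers as a wire.

\emph{Parameters.} They are chosen in the following order.
\begin{enumerate}
\item Take $\phi$, an even $m$, $K\ge rm$, $\{\mc S_u\}$ and $\{\mc D_u\}$ satisfying \eqref{eq:distill} with $\xi=p/8$.
\item Take $\chi$ from Lemma~\ref{lem:meas} with $\zeta=p/4$ and $a=2^K(\dim\bar A\cdot\dim B)^2$.
\item Put $\mu=p/(24m)$ and $\mc M_\mu=(1-\mu)\mc M+\mu\tr(\cdot)\,\one/\dim B$.
\item Take $k\ge2$ so large that, for each $j\le n$, Lemma~\ref{lem:side} holds for $\mc A=\mc M_\mu^{\otimes j}$ with $\nu=\eta=\mu^j$.
\item Take $L$ such that $m(1-k^{-2})^L\le p/4$.
\end{enumerate}
We can choose $L$ after $k$ because Lemma~\ref{lem:side} is uniform in the dimensions of $\mc F$.

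\emph{The noise.} A wire consists of a data part $A$ and $L$ slots. Each slot is large enough for either half of $\chi$. The noise acts in three independent stages.
\begin{enumerate}
\item[N1.] The data part of each wire passes through $\mc M_\mu$.
\item[N2.] Each slot survives with probability $1/k$, and is otherwise replaced by an orthogonal erasure symbol. For type (H), all slots are independent. For type (G), the $l$th slots of the two outputs of a gate survive or are erased together, independently over $l$.
\item[N3.] Each wire is independently replaced, as a whole, by a further erasure symbol with probability $\mu$.
\end{enumerate}
For type (H), the herald is the erasure pattern visible in the output. To obtain a channel on $\mathbb C^q$, take $q$ at least $2^K$ and at least the input and output dimensions above, and embed both spaces in $\mathbb C^q$. Precede the noise on each wire by a channel that maps into the input subspace and fixes all states on it. This does not increase $I_c$.

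\emph{Part (a).} On $j\le n$ wires, stages N1 and N2 form a channel $\mc A\otimes\mc F$ with $\mc A=\mc M_\mu^{\otimes j}$. The channel $\mc F$ is $k$-extendible: give each slot, or each pair of slots for type (G), to one of $k$ receivers chosen uniformly and independently.

With probability $\mu^j$, stage N3 erases all $j$ wires, and the coherent information is $-H(\rho)$. For every other pattern of N3, it is at most $I_c(\rho,\mc A\otimes\mc F)$ by data processing. Lemma~\ref{lem:side} now gives
\[
I_c(\rho,\mc N^{[j]})\le(1-\mu^j)\big(I_c(\mc A)+\mu^jH(\rho)\big)-\mu^jH(\rho)\le I_c(\mc A).
\]
Since $\mc M_\mu$ is $\mc M$ followed by a depolarizing channel, $I_c(\mc A)\le I_c(\mc M^{\otimes j})$.

\emph{Part (b): the wiring.} Every gate produces its outputs in the same way. It prepares two copies of $\phi_{\bar AA}$ and puts the two systems $A$ in the data parts of its two wires. For each $l\le L$, it puts the two halves of a fresh copy of $\chi$ in the $l$th slots of these wires. The gate then measures its inputs together with its two systems $\bar A$, as specified below. Nothing else leaves the gate, so it is an instrument of size two.

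A location in step $t$ is simulated by a \emph{row} of $m$ gates in layer $t+1$. The $m$ wires leaving the first $m/2$ gates carry the first output register. The other $m$ wires carry the second. A row therefore receives the outputs of $m$ gates of the previous layer. Number those gates $1,\dots,m$. The two wires of the $i$th go to gates $i$ and $i+1\pmod m$ of the row, and we call them link $i$.

For a row in step $1$, links $1,\dots,m-1$ are supplied by $m-1$ gates in layer $1$, and their data parts are ignored. This leaves one free input at each of gates $1$ and $m$, where the two unencoded registers enter. There are never more than $mW$ qudits.

Call a row \emph{connected} if none of its incoming wires is erased in N3, and on each link $i<m$ some slot survives on both wires. In a connected row, gates $i$ and $i+1$ select the first such slot and thereby share a perfect copy of $\chi$. For type (H), the controller tells them its index. For type (G), it is the first surviving slot on each gate's own wire. Each gate includes the erasures it sees in its outcome, so afterwards the controller knows whether the row was connected. A row is not connected with probability at most
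\begin{equation}
2m\mu+m(1-k^{-2})^L .
\label{eq:conn}
\end{equation}

\emph{The measurement of a row.} For each encoded register, the controller keeps a record $(u,z)$. It consists of an outcome $u$ of $\{\mc S_u\}$ and a Pauli label $z$. Consider the following procedure on the incoming data parts and the systems $\bar A$ of a row.
\begin{enumerate}
\item For each incoming register, apply $\mc D_u$ to its $m$ data parts, followed by the teleportation correction for $z$. In step $1$, use the unencoded registers instead.
\item Apply the instrument of the location to the two registers.
\item For each outgoing register, apply $\{\mc S_u\}$ to the $m$ systems $\bar A$ belonging to its wires, obtaining an outcome $u'$ and $K$ qubits. Measure these qubits and the register in the Bell basis, obtaining $z'$.
\end{enumerate}
The procedure has only classical outputs: the outcome of the instrument and two new records $(u',z')$. It is therefore a POVM on systems held by the $m$ gates, and the controller knows this POVM before the layer. The gates perform the local measurements that Lemma~\ref{lem:meas} gives for it. The controller computes the result from their outcomes.

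A row \emph{fails} if it is not connected or the measurement returns the failure outcome. The controller then ignores the row's results. It records the default outcome and, for each outgoing register, a fixed $u'$ and a fresh uniformly random $z'$.

\emph{The induced faults.} The probability of failure does not depend on the measured state, because the failure element is a multiple of the identity. Distinct rows use distinct incoming wires. Hence failures are independent of one another, of the data and of stage N1.

A failed row acts on its inputs as a partial trace. Each of its outgoing registers is later decoded with a uniformly random Pauli operator that is used nowhere else, and so is maximally mixed and independent of everything else. This is a fault of the second kind.

A row that does not fail performs the three-step procedure exactly. Step~3 of this row, stage N1 and step~1 of the next row together teleport a register through a fresh copy of
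\[
\sigma=\sum_u(\mc S_u\otimes\mc D_u)(\omega_\mu^{\otimes m}),\qquad\omega_\mu=(\id\otimes\mc M_\mu)(\phi).
\]
We may sum over $u$ and $z$ here because they are used only for this decoding. Teleportation through $\sigma$ is a Pauli channel whose probability of no error is $\langle\Phi|\sigma|\Phi\rangle$ \cite{BDSW,BB}. Since $\omega_\mu^{\otimes m}\ge(1-\mu)^m\omega^{\otimes m}$, this probability is at least $1-\xi-m\mu$. The Pauli errors on different registers and steps are independent. We charge each to the location that the register leaves. If the next row fails, the register is discarded, so inserting the Pauli channel there changes nothing.

After the last layer, the ideal decoder performs step~1 on each register. If one of the register's wires was erased in N3, it outputs a maximally mixed register, which amounts to a uniformly random Pauli error. This adds at most $2m\mu$ to the fault probability of a location in step $T$.

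Adding these contributions to \eqref{eq:conn}, each location is independently faulty with probability at most
\[
2\xi+\zeta+6m\mu+m(1-k^{-2})^L\le p .
\]
If the instruments come from a finite set, only finitely many POVMs occur. The controller can then handle each row with a table of constant size.
\end{proof}

\section{Proof of Lemma~\ref{lem:side}}
\label{app:side}

Let $\mc A$ map $A$ to $B$ with environment $E$, and let $\mc F$ map $A'$ to $B'$ with environment $E'$. Assume $k\ge2$. Put $C=\log(b/\nu)$ and $J(\rho)=I_c(\rho,\mc A\otimes\mc F)$.

\emph{Step 1: a Lipschitz bound.} Let $h(\rho)=H(B|B')_\sigma$, where $\sigma=(\mc A\otimes\mc F)(\rho)$. Every such output satisfies
\[
\frac{\nu}{b}\,\one\otimes\sigma_{B'}\le\sigma_{BB'}\le b\,\one\otimes\sigma_{B'} .
\]
The left inequality follows from the form of $\mc A$. The right one holds for all states, because averaging over the $b^2$ generalized Pauli operators on $B$ maps $\sigma_{BB'}$ to $\one/b\otimes\sigma_{B'}$. By operator monotonicity of the logarithm, $\log\sigma_{BB'}-\one\otimes\log\sigma_{B'}$ has operator norm at most $C$ on the support of $\sigma_{BB'}$.

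Let $\sigma^t$ be the segment joining the outputs of $\rho$ and $\rho'$. Its support is constant for $0<t<1$, and there
\[
\frac{d}{dt}H(B|B')_{\sigma^t}=-\tr\big[(\sigma^1-\sigma^0)(\log\sigma^t_{BB'}-\one\otimes\log\sigma^t_{B'})\big].
\]
Integrating gives $|h(\rho)-h(\rho')|\le C\|\rho-\rho'\|_1$.

\emph{Step 2: decomposing the input.} Let $\rho=\sum_yp_y\rho_y$, with classical label $Y$. A dilation of the extension of $\mc F$ is also a dilation of $\mc F$, and its environment contains $B'_2$. Hence $I(Y;EE')\ge I(Y;B')$, and
\begin{align}
J(\rho)-\sum_yp_yJ(\rho_y)&=I(Y;BB')-I(Y;EE')\le I(Y;BB')-I(Y;B')\nonumber\\
&=h(\rho)-\sum_yp_yh(\rho_y)\le C\sum_yp_y\|\rho-\rho_y\|_1 .
\label{eq:decomp}
\end{align}

\emph{Step 3: nearly pure inputs.} Write $\rho=\sum_y\lambda_y\psi_y$, with orthogonal pure states $\psi_y$ and $\lambda_1\ge\lambda_2\ge\cdots$. Put $\tau=1-\lambda_1$. We have $J(\psi_y)=0$ and $\|\rho-\psi_y\|_1=2(1-\lambda_y)$. So \eqref{eq:decomp} gives
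\[
J(\rho)\le 2C\Big(1-\sum_y\lambda_y^2\Big)\le4C\tau .
\]
Since $\lambda_y\le\tau$ for $y\ge2$, we also have $H(\rho)\ge\tau\log(1/\tau)$. Thus $J(\rho)\le\eta H(\rho)$ whenever $\tau\le\tau_0:=2^{-4C/\eta}$, and the lemma holds for these inputs. From now on assume $\tau>\tau_0$. Then
\begin{equation}
H(\rho)\ge-\log\lambda_1\ge\tau_0 .
\label{eq:floor}
\end{equation}

\emph{Step 4: reduction to bounded rank.} Fix an integer $s\ge2$ with $\log s\ge4C/\eta$, and let $w=\sum_{y\ge s}\lambda_y$. As $\lambda_y\le1/s$ for $y\ge s$, we have $H(\rho)\ge w\log s$. If $w>0$, apply \eqref{eq:decomp} with
\[
p_y=\frac{\lambda_y}{w},\qquad\rho_y=\sum_{i<s}\lambda_i\psi_i+w\psi_y\qquad(y\ge s).
\]
Each $\rho_y$ has rank at most $s$, and $\|\rho-\rho_y\|_1\le2w$. Therefore
\begin{equation}
J(\rho)\le\max_{\operatorname{rank}\rho'\le s}J(\rho')+\frac\eta2H(\rho).
\label{eq:rank}
\end{equation}
If $w=0$, this inequality is immediate.

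\emph{Step 5: inputs of bounded rank.} This step uses the de Finetti argument of \cite{BCY,BPH}. Purify $\rho'$ by a system $R$ of dimension $s$. Embed $RA$ in a system $X$ whose dimension $v$ is a power of two depending only on $s$ and $\dim A$. Applying the extension of $\mc F$ gives a state of $XB'_1\cdots B'_k$ whose marginals on $XB'_i$ all equal one state $\theta$.

Measure $B'_1,\dots,B'_k$ in turn, with two-outcome measurements and outcomes $Z_1,\dots,Z_k$. Given the earlier outcomes $z$, let $\theta^z$ be the conditional state and put
\[
\Delta^z=\theta^z_{XB'_i}-\theta^z_X\otimes\theta^z_{B'_i}.
\]
Choose the $i$th measurement $M^z$ to maximize $\|(\id\otimes M^z)(\Delta^z)\|_1$. By the chain rule, $\sum_iI(X;Z_i|Z_{<i})\le\log v$. Fix an $i$ whose term is at most $(\log v)/k$. The inequalities of Pinsker and Jensen give
\[
\mathbb E_z\|(\id\otimes M^z)(\Delta^z)\|_1\le\sqrt{2\ln v/k}.
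\]

Expand $\Delta^z=v^{-1}\sum_PP\otimes\Delta_P$ over the $v^2$ Hermitian Pauli operators on $X$. For each $P$ there is a $\pm1$-valued observable $O$ with $\|\Delta_P\|_1=\tr[(P\otimes O)\Delta^z]$. By the choice of $M^z$, this is at most $\|(\id\otimes M^z)(\Delta^z)\|_1$. Also $\|\Delta^z\|_1\le\sum_P\|\Delta_P\|_1$. So the separable state $\tilde\theta=\mathbb E_z\,\theta^z_X\otimes\theta^z_{B'_i}$ satisfies
\[
\tfrac12\|\theta-\tilde\theta\|_1\le\varepsilon_k:=\tfrac12v^2\sqrt{2\ln v/k}.
\]
It is supported on $RAB'$, because $\tilde\theta_X=\theta_X$.

Now apply $\mc A$. For $\tilde\theta$, convexity gives $I(R\rangle BB')\le I_c(\mc A)$. The continuity bound for conditional entropy \cite{Winter} involves only $\dim R$. For $\varepsilon_k\le1$ it yields
\[
J(\rho')\le I_c(\mc A)+2\varepsilon_k\log s+(1+\varepsilon_k)\,h_2\Big(\frac{\varepsilon_k}{1+\varepsilon_k}\Big),
\]
where $h_2$ is the binary entropy. The numbers $s$, $v$ and $\tau_0$ depend only on $\mc A$, $\nu$ and $\eta$. So for all large $k$, uniformly in $\mc F$, the right side is at most $I_c(\mc A)+\eta\tau_0/2$. Combining this with \eqref{eq:floor} and \eqref{eq:rank} proves the lemma. \qed

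\section{Proof of Lemma~\ref{lem:meas}}
\label{app:meas}

We use probabilistic port-based teleportation \cite{IH}, in the form of \cite[Thm.~4]{SSMH}. For every dimension $v$ and every $\ell$, there are a shared state and a measurement for the sender with outcomes $0,1,\dots,\ell$. The receiver's share consists of $\ell$ systems of dimension $v$, called ports. On an outcome $i\ge1$, the map from the input to port $i$ is a multiple of the identity channel. These outcomes have total probability $\ell/(\ell+v^2-1)$ for every input.

Enlarge $a$ to a power of two and put $v=a^m$. Party $m$ teleports its system to party $m-1$ in the standard way, but keeps the outcome of the Bell measurement. Party $m-1$ does the same with its own system and the one it received, and so on. Party $1$ then holds all $m$ systems, up to a Pauli operator $P_2P_3\cdots P_m$ in which $P_i$ is known to party $i$.

Party $1$ sends this $v$-dimensional system to party $2$ by port-based teleportation. For $2\le i<m$, party $i$ applies $P_i^\dagger$ to each of its $\ell^{i-1}$ ports. It then sends each of them to party $i+1$ by a separate port-based teleportation. Party $m$ applies $P_m^\dagger$ to each of its $\ell^{m-1}$ ports and measures $\{M_o\}$ on each. No party uses another party's outcomes, so the actions of each party form one local measurement.

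The outcome of party $1$ names a port of party $2$. The outcome that party $2$ obtained for that port names a port of party $3$, and so on. If this path meets an outcome $0$, declare failure. Otherwise, output the result found by party $m$ on the port where the path ends. That port held exactly the input state, and all ports off the path are ignored. The probability of failure is
\[
\zeta'=1-\Big(\frac{\ell}{\ell+v^2-1}\Big)^{m-1}
\]
for every input, and is at most $\zeta$ for large $\ell$. None of the shared states depends on $\{M_o\}$. Let $\chi$ be the tensor product of the states needed on the $m-1$ links, and let each link use its own factor. \qed

\section{Proof of Proposition~\ref{prop:zero}}
\label{app:zero}

By Proposition~\ref{prop:main}, it suffices to find $\mc M$ with $I_c(\mc M^{\otimes n})=0$ and $D_\to(\mc M)>r$. The case $j<n$ then follows by appending pure inputs. We adapt the construction of Cubitt et al.\ \cite{Cubitt}, which builds on \cite{SY}, using a long private key in place of one private bit.

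\emph{The channel.} There is a channel $\Gamma_0$ with zero quantum capacity and positive private capacity \cite{HHHO,SY}. By the private coding theorem \cite{Devetak}, $\Gamma_0^{\otimes t}$ has an input ensemble, labelled by a uniform string $X$ of $\kappa=\Theta(t)$ bits, whose output $B_0$ and environment $E_0$ satisfy $H(X|B_0)=o(\kappa)$ and $H(X|E_0)=\kappa-o(\kappa)$.

Let $\Gamma$ be $\Gamma_0^{\otimes t}$ followed by a flagged erasure of the whole output with probability $1/4$. Its output $B$ and environment $E$ satisfy $H(X|B)\le\kappa/4+o(\kappa)$ and $H(X|E)\ge3\kappa/4-o(\kappa)$. Hence
\[
\pi:=H(X|E)-H(X|B)\ge\kappa/2-o(\kappa).
\]
Fix $\delta>0$ with $(1-\delta)^n(1+4^{-n})\ge1$, and then fix $t$ with $\delta\pi>r$. Put $\mc M=\Gamma\otimes\mc E$, where $\mc E$ is an erasure channel that delivers its input with probability $\delta$. The dimension of $\mc E$ is chosen below.

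\emph{Zero coherent information.} This is the argument of \cite{Cubitt}. Condition on the erasure flags of $\mc M^{\otimes n}$.
\begin{itemize}
\item If some copy of $\mc E$ delivers, the coherent information is at most $H(\rho)$.
\item If none delivers, it is at most $I_c(\Gamma_0^{\otimes tn})=0$.
\item If none delivers and every copy of $\Gamma$ erases, it equals $-H(\rho)$.
\end{itemize}
So, whatever the dimension of $\mc E$,
\[
I_c(\rho,\mc M^{\otimes n})\le\big[1-(1-\delta)^n-4^{-n}(1-\delta)^n\big]H(\rho)\le0 .
\]

\emph{The distillation rate.} Let $|\varphi_x\rangle_{SA}$ purify the $x$th state of the ensemble. Let $\phi$ be the product of
\[
2^{-\kappa/2}\sum_x|x\rangle_X|x\rangle_{X'}|\varphi_x\rangle_{SA},
\]
where $A$ enters $\Gamma$, and a maximally entangled state, half of which enters $\mc E$. Take $\ell$ copies of $(\id\otimes\mc M)(\phi)$. By data compression with quantum side information \cite{DW03}, there is a function $U$ of $X^\ell$ with
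\[
H(U)\le\ell H(X|B)+o(\ell),\qquad H(X^\ell|B^\ell U)=o(\ell).
\]
The sender measures only $U$ and announces it. She keeps $X^\ell$, and teleports $X'^\ell S^\ell$ using the state shared through the first copy of $\mc E$. This requires only that the dimension of $\mc E$ be at least that of $X'^\ell S^\ell$. The receiver knows whether this copy delivered.

If it did not, $X'^\ell S^\ell$ is traced out and $X^\ell$ is classical. The coherent information from $X^\ell$ to the receiver is then $-H(X^\ell|B^\ell U)=-o(\ell)$. If it did, then for each value of $U$ the receiver holds a purification of $X^\ell E^\ell$. The coherent information is then
\[
H(X^\ell|E^\ell U)\ge\ell H(X|E)-H(U)\ge\ell\pi-o(\ell).
\]
The average is at least $\delta\ell\pi-o(\ell)$, and the error term does not depend on the dimension of $\mc E$. Choose $\ell$ so that this exceeds $\ell r$, and then choose that dimension large enough. All communication went from the sender to the receiver. By the hashing inequality \cite{DW05}, one-way distillable entanglement is at least the coherent information. Hence $D_\to(\mc M)>r$. \qed

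\end{document}
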